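# Neural Networks With One Contractive Analog Unit Need Only Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary-state recurrent neural network with one extra analog unit (1ANN) can accept languages that are not context-free. Šíma (2019) described, by means of cut languages, the languages of 1ANNs whose analog self-loop weight $a$ satisfies $0<|a|<1$. He deduced that for rational weights they are context-sensitive, that is, recognizable in nondeterministic linear space. In this paper, we lower this bound exponentially under the same assumptions. We prove a new representation theorem: the whole computation on a word of length $n$, started from an unknown analog state, is determined by $O(\log n)$ adaptive comparisons if $a$ is algebraic, and by $O(\log^2 n)$ comparisons for arbitrary real weights. The logarithmic bound is optimal. For rational weights, we show that every accepted language is log-space reducible to a deterministic context-free language, and is decided deterministically in polynomial time and $O(\log^2 n/\log\log n)$ space simultaneously. Some of these languages require logarithmic space. For arbitrary real weights, polynomial time and polylogarithmic space suffice when polynomial advice is available.

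*Keywords:* recurrent neural network, analog neuron, space complexity, piecewise affine contraction, LOGDCFL

## 1. Introduction

What a recurrent neural network with the saturated-linear activation function can compute is governed by its weights. Integer weights give finite automata (Minsky, 1967), and rational weights give Turing machines (Siegelmann and Sontag, 1995). With real weights, polynomial-time computations yield the class P/poly (Siegelmann and Sontag, 1994).

To explore the range between the first two cases, Šíma (2019) studied binary-state networks with one extra analog unit (1ANNs). We call a 1ANN *contractive* if the self-loop weight $a$ of this unit satisfies $0<|a|<1$. His representation theorem expresses the language of a contractive 1ANN through the cut languages of Šíma and Savický (2018). It implies that for rational weights this language is context-sensitive (Šíma, 2019, Theorems 4 and 8). The same paper gives examples that are not context-free. Later work showed that 1ANNs accept neither $\{0^n1^n\mid n\ge1\}$ nor, online, any other non-regular deterministic context-free language (Šíma, 2020, 2022). To our knowledge, however, no sublinear space bound has been established for the model.

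Contraction is known to help in the parallel numerical evaluation of smooth recurrent models (Gonzalez et al., 2025), whereas general recurrent networks accept P-complete languages (see Merrill et al., 2026). A contractive 1ANN is not smooth. An exponentially small change of its analog state can flip a binary neuron and thereby alter the rest of the computation. A direct exact simulation therefore stores a linear number of digits.

In this paper, we show that such delicate decisions are severely restricted. We prove that the action of any word of length $n$ on the analog state is computed by a comparison tree of depth $O(\log n)$ if $a$ is algebraic, and of depth $O(\log^2 n)$ in general. All the other weights may be arbitrary reals. For algebraic $a$, the state domain thus splits into polynomially many intervals with a common computation, in place of the exponential bound of Šíma (2022, Lemma 1). We also show that the degree of the polynomial can be arbitrarily large.

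Our main result uses such trees to improve the context-sensitive upper bound. If $L$ is accepted by a contractive 1ANN with rational weights, then

$$L\in \mathrm{LOGDCFL}\ \cap\ \mathrm{DTISP}\!\left(n^{O(1)},\,O\!\left(\frac{\log^2 n}{\log\log n}\right)\right).$$

Here LOGDCFL consists of the languages that are log-space reducible to deterministic context-free languages, and DTISP denotes simultaneous deterministic time and space. For real weights we obtain polynomial time and polylogarithmic space with polynomial advice.

Two earlier ideas enter the proofs. For a single piecewise contraction without singular connections, Gaivão (2022, Lemma 2.3) proved that the number of itineraries is subexponential, because a short interval cannot be cut twice in quick succession (see also Gaivão and Nogueira, 2022, and, for injective maps, Catsigeras et al., 2020). Our Lemma 2 is a quantitative form of this observation for maps that are selected by an input word. Furthermore, we compare long sums by the truncation and fingerprinting method of Nisan (1993), which was refined by Viola (2015).

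Section 2 recalls the model and introduces a running example. Section 3 defines comparison trees and supplies two arithmetic lemmas. The representation theorem is proven in Section 4, and its optimality in Section 5. Section 6 contains the complexity bounds, and Section 7 lists the remaining questions.

## 2. Contractive Neural Acceptors With One Analog Unit

We use the model of Šíma (2019). A 1ANN $\mathcal N$ has binary neurons $1,\dots,s-1$, an analog neuron $s$, and real weights $w_{ji}$. The excitation of neuron $j$ is $\xi_j=\sum_{i=0}^s w_{ji}y_i$, where $y_i$ is the state of neuron $i$ and the formal unit $0$ has state $1$. When updated, a binary neuron takes the state $1$ if $\xi_j\ge0$, and $0$ otherwise. The analog neuron takes the state $\min(1,\max(0,\xi_s))$.

The updates follow a fixed periodic schedule, and we call one period a *step*. During a step, one symbol from a finite alphabet $\Sigma$ is clamped on the input neurons in the one-hot encoding. The analog neuron starts in state $0$ and is updated only at the end of each step. A word of length $n$ belongs to $\mathcal L(\mathcal N)$ iff a designated output neuron is active after $n$ steps. Throughout the paper we write

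$$a=w_{ss},\qquad \beta=1/a,\qquad\text{and assume }\ 0<|a|<1 .$$

The states of the non-input binary neurons between steps form the *control state* $q$. Within a step, the analog state $y$ is constant. A binary neuron $j$ with $w_{js}\neq0$ depends on it only through the sign of $y-c$, where $c=-\sum_{i<s}w_{ji}y_i/w_{js}$ ranges over a finite set. The analog excitation is $ay+b$, where $b$ also ranges over a finite set. Saturation is decided by comparing $y$ with $-b/a$ and $(1-b)/a$.

Let $C$ be the set of all these thresholds, and let $\Theta$ consist of $0$, $1$, the thresholds, and the possible values of $b$. The *cells* are the points of $C$ and the open intervals into which they divide $\mathbb R$. The control state, the input symbol, and the cell of $y$ determine the next control state and one of the instructions

$$y:=ay+b,\qquad y:=0,\qquad y:=1. \tag{1}$$

This description makes sense for every real $y$, and the new value always lies in $[0,1]$.

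**Example 1** For an integer $p\ge3$, we define a network $\mathcal N_p$ with $a=p/(p+1)$ over the alphabet $\{-p^2,\dots,p^2\}\cup\{\#\}$. Write its analog state as $y=\frac12+\frac{z}{2M}$, where $M=p^2(p+1)$. The network stores a sign $\chi\in\{-1,1\}$ and accepts iff $\chi=1$. Its first step ignores the input symbol and sets $z=0$ and $\chi=1$. Afterwards,

- a digit $e$ performs $z:=az-\chi e$;
- the symbol $\#$ sets $\chi:=1$ if $z\ge0$ and $\chi:=-1$ otherwise, and performs $z:=az$.

Since $aM+p^2=M$, the condition $|z|\le M$ is preserved, so saturation never changes a value. One binary neuron tests $y\ge\frac12$. A few further layers compute the new sign and one indicator for each possible offset $b$ in (1). The offsets serve as the weights from these indicators to the analog neuron. Thus $\mathcal N_p$ is a contractive 1ANN with rational weights.

## 3. Comparison Trees and Small $\beta$-Expansions

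Paragraph 3.1 describes computations that start from an unknown analog state. Paragraph 3.2 contains the arithmetic fact needed for real weights, and Paragraph 3.3 gives a more precise one for rational weights.

### 3.1. Pieces and Comparison Trees

Fix an input word of length $n$ and number the steps $0,\dots,n-1$. From now on, $y_t$ denotes the analog state at time $t$, just before step $t$. We rescale it as $Y_t=\beta^ty_t$. Step $t$ then examines the signs of $Y_t-c\beta^t$ for $c\in C$, and produces

$$Y_{t+1}=Y_t+b\beta^{t+1},\qquad Y_{t+1}=0,\qquad\text{or}\qquad Y_{t+1}=\beta^{t+1}. \tag{2}$$

A *term* is an expression $\pm\theta\beta^t$ with $\theta\in\Theta$ and $0\le t\le n$. A *form* is an expression $\epsilon Y+\lambda$, where $\epsilon\in\{0,1\}$ and $\lambda$ is a formal sum of terms. Substituting $\epsilon Y+\lambda$ into $\epsilon'Y+\lambda'$ gives the form

$$\epsilon'\epsilon\,Y+(\epsilon'\lambda+\lambda'). \tag{3}$$

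A *block* $I=[u,v)$ is a set of consecutive steps. Suppose that it is started in a control state $q$ with an unknown value $Y=Y_u\in\mathbb R$. For $u\le t\le v$, the *piece* $P_t=P_t(Y)$ is the set of starting values for which $y_u,\dots,y_{t-1}$ visit the same cells as they do for $Y$. In particular, $P_u=\mathbb R$.

By induction on $t$, the pieces at time $t$ partition $\mathbb R$ into finitely many points and open intervals. On each piece, the control states up to time $t$ are fixed, and $Y_t$ is a form $\epsilon Y+\lambda$ with at most $t-u$ terms. We call a piece *live* if it is an open interval and $\epsilon=1$. A piece that is not live is never subdivided and never becomes live again.

A *comparison tree* for $(I,q)$ is a finite decision tree whose internal nodes test the signs $-1,0,1$ of forms in $Y$. We require that every node is reached by some $Y$, and that the sets of values reaching the leaves are exactly the pieces at time $v$. Each leaf carries the final control state and the form for $Y_v$. The *address* of a node is the sequence of outcomes leading to it.

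The *full tree* tests $Y_t-c\beta^t$ for every $t\in I$ in turn and for every $c\in C$ in a fixed order. Its forms have at most $v-u$ terms. An internal node is *essential* if it has more than one child. An inessential node can be *skipped*, that is, replaced by its only child, without changing the set of values that reach any other node. Skipping all inessential nodes of the full tree gives the *reduced tree* $T(I,q)$.

Trees for consecutive blocks can be *concatenated*. To each leaf of the first tree we attach the second tree for the control state at that leaf, substitute the leaf's form according to (3), and delete the nodes that no $Y$ reaches.

### 3.2. Small Expansions Have Few Orders of Magnitude

For $k\ge1$, consider the differences of finite $\beta$-expansions with digits in $\Theta$,

$$F_k=\Big\{\sum_{i=0}^k(\theta_i-\theta_i')\,a^i\ \Big|\ \theta_i,\theta_i'\in\Theta\Big\}.$$

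For real weights, the nonzero elements of $F_k$ may be far smaller than any fixed exponential in $k$. Nevertheless, they occupy only a few orders of magnitude.

**Lemma 1** *Let $v_1,\dots,v_r\in F_k\setminus\{0\}$ satisfy $|v_{j+1}|\le|a|^k|v_j|$ for $1\le j<r$. Then $r=O(\log(k+1))$. If $a$ is algebraic, then $r=O(1)$. The constants depend only on $a$ and $|\Theta|$.*

PROOF. Fix an integer $g\ge1$ with $|a|^g\le\frac12$. Keeping every $g$th number leaves $h=\lceil r/g\rceil$ numbers $v_j'$ with $|v'_{j+1}|\le|a|^{gk}|v'_j|$. List the $hk$ products

$$a^{gi}v_j'\qquad(1\le j\le h,\ \ 0\le i<k)$$

in the lexicographic order of $(j,i)$. They are nonzero, and each is at most half of its predecessor in absolute value. Hence their $2^{hk}$ subset sums are distinct.

Every subset sum equals $\sum_{\theta\in\Theta}\theta f_\theta(a)$, where the $f_\theta$ are integer polynomials of degree less than $k'=(g+1)k$, with coefficients of absolute value at most $hk$. Counting these polynomials gives

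$$2^{hk}\le(2hk+1)^{|\Theta|k'} .$$

Thus $h\le|\Theta|(g+1)\log_2(2hk+1)$, which implies $h=O(\log(k+1))$.

Now let $a$ be algebraic of degree $\delta$. Multiplication by $a$ has a rational matrix in the basis $1,a,\dots,a^{\delta-1}$. Therefore there are positive integers $E,G$, depending only on $a$, such that $E^{k'}a^i$ has integer coordinates of absolute value at most $G^{k'}$ for all $0\le i<k'$. Each $f_\theta(a)$ then has at most $(2k'hkG^{k'}+1)^\delta$ possible values. This gives $hk=O(k+\log(hk))$, and so $h=O(1)$. □

### 3.3. The Spacing of Cuts for Rational Weights

We say that step $t$ *cuts* the piece of $Y$ if $P_{t+1}(Y)\ne P_t(Y)$.

**Lemma 2** *For rational weights, there is a constant $K\ge1$, depending only on $a$ and $\Theta$, with the following property. If two steps $t<t'$ of a block starting at time $u$ both cut the piece of $Y$, then*

$$t-u\le K(t'-t). \tag{4}$$

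*Consequently, every reduced tree has depth $O(\log n)$. Moreover, for any $k\ge1$, a path in the full tree has at most $|C|(K+1)$ essential nodes belonging to the steps in $[u+k,u+2k)$.*

PROOF. Write $a=a_1/a_2$ with integers $a_1,a_2$, and let $D\ge1$ be a common denominator of $\Theta$. We may assume $t>u$. The pieces up to $P_{t'}$ are live. Since $y_{u+1}\in[0,1]$, the values of $y_t$ on $P_t$ fill an interval $J$ of length at most $|a|^{t-u-1}$. Step $t$ cuts the piece, so $J$ contains a threshold $c\in C$.

Similarly, some starting value in $P_{t'}$ gives $y_{t'}=c'\in C$. Let $z\in J$ be its state at time $t$. As $P_{t+1}$ is live, the cell of $z$ is an open interval, and hence $z\neq c$. For $h=t'-t$ we have

$$z=c'\beta^h-\sum_{i=1}^h b_i\beta^i\qquad\text{with }b_i\in\Theta .$$

Thus $z-c$ is a nonzero integer multiple of $1/(Da_1^h)$, which yields

$$(D|a_1|)^{-h}\le|z-c|\le|a|^{t-u-1}.$$

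This proves (4) with $K=1+\log(D|a_1|)/\log|\beta|$.

Successive cuts therefore satisfy $t'-u\ge(1+1/K)(t-u)$, so there are $O(\log n)$ of them. In $[u+k,u+2k)$ they are at least $k/K$ apart, so there are at most $K+1$. Finally, an essential node on the path of $Y$ belongs to a step that cuts the piece of $Y$, and each step makes $|C|$ tests. □

## 4. The Logarithmic Representation Theorem for 1ANNs

In the representation of Šíma (2019), a letter-to-letter morphism hides a sequence of network states that is as long as the input. The next theorem identifies this sequence by very few comparisons, even when the initial analog state is arbitrary.

The idea is that a piece which keeps one of its endpoints throughout a block is easy to identify. If it loses both endpoints during a block of length $k$, then its image has a length from $F_k$. By Lemma 1, this can happen only a few times for each $k$.

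**Theorem 1** *Let $\mathcal N$ be a contractive 1ANN with real weights. For every word of length $n\ge2$ and every control state $q$, there is a comparison tree for $([0,n),q)$ of depth $O(\log^2 n)$. If $w_{ss}$ is algebraic, then depth $O(\log n)$ suffices. Hence the number of pieces is $n^{O(\log n)}$, and it is $n^{O(1)}$ for algebraic $w_{ss}$. The constants depend only on $w_{ss}$ and $|\Theta|$.*

PROOF. We give the construction for any integer $B\ge2$, since Section 6 needs a larger $B$. Let $\ell=\lceil\log_B n\rceil$. For $0\le j\le\ell$, the *blocks of level $j$* are the nonempty sets

$$[\,hB^j,(h+1)B^j)\cap[0,n),\qquad h=0,1,\dots \tag{5}$$

A block of level $j\ge1$ consists of at most $B$ *subblocks* of level $j-1$.

Two mutually recursive operations act on a block $J=[t,t')$. Each starts with the piece $P=P_t(Y)$ known, and determines $P_{t'}(Y)$.

*Expanding $J$.* If $J$ has level $0$, make the $|C|$ tests of its single step. Otherwise, process its subblocks from left to right.

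*Processing $J$.* If $P$ is not subdivided during $J$, then $P_{t'}(Y)=P$ and no test is made. Otherwise $P$ is live. Let $P^-$ and $P^+$ be the leftmost and rightmost pieces at time $t'$ inside $P$. Both are open intervals. Compare $Y$ with the right endpoint of $P^-$ and with the left endpoint of $P^+$. If $Y\in P^-\cup P^+$, then its piece has been found. If not, expand $J$.

For a block $I$ of level $j$, let $S_j(I,q)$ be the tree of the tests made when $I$ is expanded from the control state $q$ and the piece $\mathbb R$. Every finite endpoint of a piece is the zero of a form in the full tree, so the comparisons are tests of forms. Two values in the same final piece give the same outcomes. Hence $S_j(I,q)$ is a comparison tree.

Fix $Y$ and a level $i<j$, and put $k=B^i$. We count the expanded blocks $J=[t,t')$ of level $i$. At most one of them is shorter than $k$. At most one of them ends with a piece that is not live, because no later block is then expanded.

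For every other such block, $P_{t'}$ is live and both of its endpoints lie inside the open interval $P_t$. Each endpoint is thus created by a step $r\in J$, which means that the affine function $Y\mapsto y_r$ maps it to some $c\in C$. The affine function $Y\mapsto y_{t'}$, extended to the closure of $P_{t'}$, then maps this endpoint to

$$c\,a^{t'-r}+\sum_{h=0}^{t'-r-1}b_ha^h\qquad\text{with }b_h\in\Theta .$$

This function has slope $a^{t'}$. Subtracting the images of the two endpoints gives

$$|a|^{t'}\,|P_{t'}|\in F_k\setminus\{0\}, \tag{6}$$

where $|P_{t'}|$ is the length of the piece. The times $t'$ of these blocks are at least $k$ apart, and the pieces are nested. So each number (6) is at most $|a|^k$ times the preceding one, and Lemma 1 applies.

It follows that $O(\mu)$ blocks are expanded on each level, where $\mu=1$ for algebraic $a$ and $\mu=\log n$ otherwise. Each expanded block accounts for $|C|$ tests if its level is $0$, and for at most two tests per subblock otherwise. Therefore,

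$$\operatorname{depth}S_j(I,q)=O(B\mu\ell), \tag{7}$$

and the same bound holds for the number of blocks processed along any path. The theorem follows for $B=2$ and $I=[0,n)$, since a tree of depth $h$ has at most $3^h$ leaves. □

The theorem fails for $|w_{ss}|>1$. For $w_{ss}=2$, a 1ANN can iterate $y\mapsto2y\bmod1$, which produces exponentially many pieces.

## 5. The Optimality of the Representation Theorem

We now show that logarithmic depth is necessary already for rational weights, and that no single exponent bounds the number of pieces for all networks. We use the networks $\mathcal N_p$ from Example 1, for which $\beta=(p+1)/p$.

**Lemma 3** *Let $k\ge0$. Every $w\in p^{-k}\mathbb Z$ with $|w|\le p^2$ can be written as $\sum_{i=0}^ke_i\beta^i$ with integers $|e_i|\le p^2$.*

PROOF. For $k=0$, take $e_0=w$. For $k>0$, choose $e_0\in\{0,\dots,p\}$ so that $p+1$ divides $p^k(w-e_0)$. Then $w'=a(w-e_0)$ belongs to $p^{-(k-1)}\mathbb Z$, and $|w'|\le a(p^2+p)=p^2$. Since $w=e_0+\beta w'$, induction completes the proof. □

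**Theorem 2** *For every $p\ge3$, there are arbitrarily long words $\mathbf x$ with the following property. For any control state reached after the first step, the set of analog states from which $\mathcal N_p$ accepts $\mathbf x$ is not a union of fewer than $n^{p/2}$ intervals, where $n=|\mathbf x|$. In particular, every corresponding comparison tree has depth at least $\frac p2\log_3n$.*

PROOF. Let $Z_t=\beta^tz_t$, where $z_t$ is the variable $z$ of Example 1 after $t$ symbols of $\mathbf x$. The word consists of $h$ rounds. Round $j$ starts at time $t_j$, with $t_1=0$, and has the shape $\#e_0\dots e_k$. It stores the sign $\chi$ of $Z$ and then subtracts $\chi\rho_j$ from $Z$, where

$$\rho_j=\beta^{t_j+2}\sum_{i=0}^ke_i\beta^i .$$

Take the least $k$ with $p^{-k}\le4^{-j}\beta^{-t_j-2}$. By Lemma 3, the digits can be chosen so that $4^{-j}\le\rho_j\le2\cdot4^{-j}$. Since $\ln\beta\le1/p$ and $\ln p>1$, we have

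$$t_{j+1}=t_j+k+2\le(1+1/p)\,t_j+2j+4 .$$

Hence $n=t_{h+1}=O((1+1/p)^h)=O(\exp(h/p))$ for fixed $p$.

Observe that $\rho_j>\sum_{i>j}\rho_i$. For any signs $\chi_1,\dots,\chi_h$, the computation from $z_0=\sum_j\chi_j\rho_j\in(-1,1)$ therefore stores $\chi_j$ in round $j$, and it accepts iff $\chi_h=1$. The numerical order of these $2^h$ starting values is the lexicographic order of their sign vectors. Acceptance and rejection thus alternate along them. At least $2^{h-1}=\Omega(n^{p\ln2})$ intervals are needed, which exceeds $n^{p/2}$ for large $h$. □

## 6. 1ANNs Within the Space Hierarchy

The following theorem is our main result. Its hypotheses are those of the context-sensitive upper bound (Šíma, 2019, Theorem 8).

**Theorem 3** *Let $\mathcal N$ be a 1ANN with rational weights and $0<|w_{ss}|<1$. Then $\mathcal L(\mathcal N)\in\mathrm{LOGDCFL}$. Moreover, $\mathcal L(\mathcal N)$ is decided by a deterministic Turing machine that runs in polynomial time and $O(\log^2n/\log\log n)$ space simultaneously.*

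We use two published results. First, a language is in LOGDCFL iff it is accepted in polynomial time by a deterministic machine with a logarithmic work tape and an additional pushdown store (Sudborough, 1978). Second, the bits of the product of a list of binary integers are computable in logarithmic space (Chiu et al., 2001; Hesse et al., 2002).

The algorithm will explore the comparison trees without ever writing down the long numbers in their forms. Assume $n\ge4$ and let $R=2n$. An *integer model* assigns an integer $\hat\tau$ to each term $\tau$, with opposite integers for opposite terms. We require that $|\hat\tau|<2^N$ for some $N=n^{O(1)}$, and that every formal sum $\lambda$ of at most $R$ terms has the same sign as the corresponding sum $\hat\lambda$ of integers. For $0\le i\le N$, define

$$\varphi_i(\lambda)=\sum_{\tau\text{ in }\lambda}\operatorname{trunc}(\hat\tau/2^i),$$

where trunc rounds toward zero. The function $\varphi_i$ is additive on formal sums, and

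$$\varphi_0(\lambda)=\hat\lambda,\qquad\varphi_N(\lambda)=0,\qquad|\varphi_i(\lambda)-\hat\lambda/2^i|\le R. \tag{8}$$

A *register program* is a deterministic program that has, besides its ordinary memory, registers holding values $\varphi_i(\lambda)$ for sums of at most $R$ terms. It can load $\varphi_i(\tau)$ for a term $\tau$, and it can clear, copy, add, and subtract registers. Its only way of reading a register is to *inspect* it. An inspection returns the content if this lies in $[-5R,5R]$, and reports "large" otherwise. The next lemma is the method of Nisan (1993) in the form that we need.

**Lemma 4** *(a) The sign of a sum $\lambda$ of at most $R$ terms can be found by inspecting $O(\log n)$ adaptively chosen values $\varphi_i(\lambda)$, using $O(\log n)$ bits of ordinary memory.*

*(b) Suppose that a register program halts in polynomially many steps. Then there is a constant $\gamma$ such that, for each input and for all but at most $n^\gamma$ primes $m>10R$, its run is unchanged when the registers are kept modulo $m$. Here an inspection returns the representative in $[-5R,5R]$ if there is one.*

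PROOF. (a) If $|\varphi_0(\lambda)|\le R$, one inspection suffices. Otherwise, bisect $[0,N]$, keeping $|\varphi_i(\lambda)|>R$ at the left end and $|\varphi_i(\lambda)|\le R$ at the right end. This finds an index $i$ with $|\varphi_i(\lambda)|>R\ge|\varphi_{i+1}(\lambda)|$. By (8), we have $|\hat\lambda|/2^{i+1}\le2R$, and hence $|\varphi_i(\lambda)|\le5R$. An inspection therefore returns $\varphi_i(\lambda)$. This number has the sign of $\hat\lambda$, because its absolute value exceeds $R$.

(b) The runs can differ only if $m$ divides a nonzero integer $X-r$, where $|r|\le5R$ and $X$ is a value inspected in the exact run. There are polynomially many such integers, and each has polynomially many bits. Together they have polynomially many prime divisors. □

We can thus run a register program modulo each of the first $2n^\gamma+1$ primes above $10R$, and take the majority answer. These primes have $O(\log n)$ bits. A run that exceeds the resource bounds of the exact run, or meets an undefined situation, is aborted and counted as rejecting. In this way each register costs only $O(\log n)$ bits, while the computation remains deterministic and takes polynomial time.

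A *query* to a comparison tree consists of the address of a node and an index $i$. The answer tells whether the node is a leaf and, if so, gives its control state. It also gives $\epsilon$ and, in a register, $\varphi_i(\lambda)$ for the form $\epsilon Y+\lambda$ at the node. By additivity, these data can be composed according to (3).

We use the blocks (5) with

$$B=\lceil\log_2n\rceil,\qquad \ell=\lceil\log_Bn\rceil=O(\log n/\log\log n).$$

Suppose that each query for a block is answered using $(\log n)^{O(1)}$ queries for blocks of lower levels, with constants independent of the level. Then the total number of recursive calls is

$$(\log n)^{O(\ell)}=n^{O(1)}. \tag{9}$$

PROOF (THEOREM 3). In the notation of Lemma 2, take the integer model $\hat\tau=D|a_1|^n\tau$. For $\tau=\theta\beta^t$, this integer is $\pm D\theta\,a_2^{\,t}a_1^{\,n-t}$. Its bits, and hence $\varphi_i(\tau)\bmod m$, are computable in logarithmic space. We construct a register program that answers queries to the reduced trees $T(I,q)$.

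*Recognizing essential nodes.* Consider an internal node with form $\epsilon Y+\lambda$ in any comparison tree. Let $Y+\lambda_h$ be the nonconstant forms at its ancestors, and let $o_h$ be their outcomes on the path to this node. The outcome at the node is forced in the following cases:

1. If $\epsilon=0$, it is $\operatorname{sgn}\lambda$.
2. If $\epsilon=1$ and $o_h=0$ for some $h$, it is $\operatorname{sgn}(\lambda-\lambda_h)$.
3. If $\epsilon=1$, and $o_h\ne0$ and $o_h(\lambda-\lambda_h)\ge0$ for some $h$, it is $o_h$.

If no case applies, then the values reaching the node form an open interval containing $-\lambda$, and the node is essential. Thus, on a path of length $O(\log n)$, we can decide whether a node is essential, and find the forced outcome if it is not, by $O(\log n)$ sign computations. Each of them concerns at most $2n$ terms. By Lemma 4(a), they take $O(\log^2n)$ queries in total.

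*An intermediate tree.* Let $I$ have level $j\ge1$ and subblocks $I_1,\dots,I_r$, where $r\le B$. The concatenation of their reduced trees may be too deep for its addresses to fit in $O(\log n)$ bits. We shorten it as follows. For each $h\ge2$, skip every node from $I_h$ whose counterpart is inessential in the concatenation of just the two trees for $I_{h-1}$ and $I_h$. Call the result $W(I,q)$.

An outcome that is forced when a subblock is entered with an arbitrary real value remains forced when earlier steps restrict this value. Hence $W(I,q)$ arises from the full tree of $I$ by skipping only inessential nodes. Skipping its remaining inessential nodes gives $T(I,q)$.

On any path of $W(I,q)$, the subblock $I_1$ contributes $O(\log n)$ nodes. For $h\geq2$, the retained nodes from $I_h$ are essential in the full tree of $I_{h-1}\cup I_h$. Lemma 2 with $k=B^{j-1}$ bounds their number by $|C|(K+1)$. Therefore,

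$$\operatorname{depth}W(I,q)=O(\log n+B)=O(\log n). \tag{10}$$

For a block of level $0$, let $W(I,q)$ be its full tree. It has constant size and is queried directly.

*Queries to $W(I,q)$.* Walk through the reduced trees of $I_1,\dots,I_r$ in order. While inside $I_h$, store only the following data:

- the query, the number of symbols of its address used so far, and $h$;
- the initial control states and the current addresses in the trees for $I_{h-1}$ and $I_h$;
- $\epsilon$ and $\varphi_i(\lambda)$, where $\epsilon Y+\lambda$ expresses the scaled state at the beginning of $I_h$ and $i$ is the queried index.

At an internal node from $I_h$ with $h\ge2$, apply the above test of essentiality in the concatenation for $I_{h-1}$ and $I_h$. The two stored addresses give access to all the forms on the relevant path. At a skipped node, follow the forced outcome. At a retained node, follow the next symbol of the queried address. At a leaf of the tree for $I_h$ with $h<r$, update the stored form by (3), discard the data for $I_{h-1}$, and enter $I_{h+1}$.

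When the address is exhausted, the next retained node, or the final leaf, is the queried node. Its data are obtained by (3). The walk visits $O(B\log n)$ nodes, so it makes $O(\log^4n)$ queries to reduced trees of level $j-1$.

*Queries to $T(I,q)$.* Walk down $W(I,q)$, storing the current address, which is short by (10). Test each node for essentiality. Follow the forced outcome at an inessential node, and use the next symbol of the queried address at an essential one. Stop at the first essential node or leaf after the address is exhausted. This takes $O(\log^3n)$ queries to $W(I,q)$.

*Deciding the input.* Let $q_0$ be the initial control state. Descend $T([0,n),q_0)$ with $Y=0$, finding each outcome by Lemma 4(a). The control state at the leaf tells whether $\mathcal N$ accepts.

By (9), the program runs in polynomial time. Each procedure call uses $O(\log n)$ bits of ordinary memory and a constant number of registers. With the registers kept modulo primes as described after Lemma 4, it uses $O(\log n)$ bits altogether. A call accesses only its own variables, the input, and the current prime. The variables of suspended calls can therefore be kept on a pushdown store, which proves membership in LOGDCFL. The recursion has depth $O(\ell)$, so this store never holds more than $O(\ell\log n)=O(\log^2n/\log\log n)$ bits. □

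Since $\mathrm{LOGDCFL}\subseteq\mathrm{NC}^2$ (Ruzzo, 1980), we also obtain an exact parallel simulation.

**Corollary 1** *The language of a contractive 1ANN with rational weights has uniform bounded fan-in circuits of polynomial size and depth $O(\log^2n)$. It is not P-complete under log-space reductions unless $\mathrm P=\mathrm{LOGDCFL}$.*

For real weights, Lemma 2 is unavailable, and the accepted language need not be decidable. The trees from Theorem 1 still give a polylogarithmic space bound. By *advice* we mean a read-only string that depends only on the input length and is not counted in the work space.

**Theorem 4** *The language of any contractive 1ANN with real weights is decided deterministically in polynomial time and $(\log n)^{O(1)}$ space simultaneously, with $O(n^2\log n)$ bits of advice.*

PROOF. We first obtain an integer model by the usual argument for the weights of threshold gates (Muroga, 1971). Introduce one unknown for each of the $O(n)$ expressions $\theta\beta^t$. For each formal sum of at most $R$ terms, require the corresponding combination of unknowns to be $\ge1$, $=0$, or $\le-1$, according to its true sign. A large positive multiple of the true values satisfies this finite system. Its coefficients are integers of absolute value at most $R$. Cramer's rule, applied to a minimal face of the solution polyhedron, gives a rational solution whose numerators and common denominator have $O(n\log n)$ bits. Multiplying by the positive denominator yields an integer model, which is the advice.

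We answer a query to $S_j(I,q)$ by replaying the expansion of $I$ from the proof of Theorem 1, taking the outcomes of its tests from the queried address. For $j=0$ this is immediate. For $j\ge1$, we keep a list of consecutive lower-level blocks covering the steps completed so far. These are the blocks processed without expansion and the expanded blocks of level $0$. With each we store its initial control state and the address of the leaf reached in its own tree. By (7), the list has polylogarithmic size.

The current piece $P$ consists of the values $Y$ that follow all the listed paths. Each test on these paths can be expressed as a form in $Y$ by (3), and its values $\varphi_i$ are obtained by polylogarithmically many lower-level queries. If a nonconstant test has outcome $0$, then $P$ is the zero of this test. Otherwise, the left endpoint of $P$ is the largest zero of a nonconstant test with outcome $1$, and the right endpoint is the least zero of a nonconstant test with outcome $-1$. An endpoint is infinite if there is no such test. Lemma 4(a) finds these tests, and we break ties by their order. In particular, we can tell whether $P$ is live.

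To process the next block $J$, we descend its tree with the current form substituted. If $P$ is not live, then either $Y$ is known or all the tests are constant, so each outcome takes one sign computation. If $P$ is live with a finite left endpoint $\zeta$, we follow the values immediately to the right of $\zeta$. A test $Y+\lambda$ then has outcome $1$ if $\zeta+\lambda\ge0$, and $-1$ otherwise. If the left endpoint is $-\infty$, this outcome is always $-1$. Constant tests are evaluated directly. The resulting path, appended to the list, describes $P^-$. We obtain $P^+$ symmetrically.

The piece $P$ is not subdivided during $J$ iff the two paths coincide. If they differ, we find the right endpoint of $P^-$ and the left endpoint of $P^+$ as above. The forms defining these endpoints are the next two tests of $S_j(I,q)$. Depending on their outcomes, we append one of the two paths to the list or expand $J$. The replay stops when it reaches the queried node.

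The choice of these forms does not depend on the queried index. By induction on the level, each form for a block has at most as many terms as the block has steps. Hence every sign computation concerns at most $2n$ terms. Each query needs polylogarithmic memory and polylogarithmically many lower-level queries. We decide the input by descending $S_\ell([0,n),q_0)$ with $Y=0$, and the theorem follows from (9) and Lemma 4(b). □

The depth bounds do not depend on the number of control states. The algorithms need only that a control state has $O(\log n)$ bits and is updated in logarithmic space. Theorems 3 and 4 therefore also hold for the protocols of Šíma (2020, 2022), in which the network requests its input symbols, whenever the running time is polynomial. One treats each parallel update as a step, and adds the number of symbols read and the verdict to the control state. The initial analog state, assumed rational in Theorem 3, is added to $\Theta$.

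Finally, the running example limits any further improvement of the space bound.

**Theorem 5** *The language $\mathcal L(\mathcal N_3)$ is not decidable in deterministic space $o(\log n)$.*

PROOF. Here $a=\frac34$, so $\frac13<a^3<\frac12$. Consider the $2^k$ prefixes

$$0\,(f_1\,0\,0)\cdots(f_k\,0\,0),\qquad f_i\in\{0,-1\}.$$

They lead to $\chi=1$ and to the values $z=-\sum_if_ia^{3(k-i)+2}\in[0,1]$. The values $z<z'$ of any two distinct prefixes satisfy $a(z'-z)\ge a^{3k}>3^{-k}$. Choose $w\in3^{-k}\mathbb Z$ with $az<w\le az'$, and let $e_0,\dots,e_k$ be its digits from Lemma 3. Since $z-\beta w<0\le z'-\beta w$, the suffix $e_0\dots e_k\#$ is rejected from $z$ and accepted from $z'$. The prefixes are thus pairwise distinguishable within words of length $n=4k+3$.

We finish with the standard crossing argument. Suppose a machine uses space $S\ge1$ on inputs of this length. Its behavior on a prefix is a table giving the result of the initial run and of each possible re-entry from the right. A result is a verdict, divergence, or the state and work tape configuration on exit. There are at most $2^{2^{O(S)}}$ tables, and prefixes with equal tables are indistinguishable. Hence $2^{O(S)}\ge k$, which gives $S=\Omega(\log n)$ for these lengths. □

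## 7. Conclusion

We have represented the computations of contractive 1ANNs by comparison trees of polylogarithmic depth. For an algebraic self-loop weight the depth is logarithmic, which is optimal. For rational weights, this replaces the context-sensitive upper bound by LOGDCFL, and places the worst-case space complexity of the model between $\log n$ and $\log^2n/\log\log n$.

Three questions remain open. The first is whether logarithmic space always suffices for rational weights. The second is whether the depth $O(\log n)$ in Theorem 1 can be achieved for transcendental self-loop weights. The third concerns $|w_{ss}|>1$, a case that also lies outside the representation theorem of Šíma (2019). The number of pieces can then be exponential, and we know of no sublinear space bound.
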